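# Mixture-of-Experts under Finite-Rate Gating: Fast Rates and the Exact Communication–Generalization Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gate of a Mixture-of-Experts (MoE) model can be viewed as a channel of rate $R_g=I(X;T)$. Khalesi and Deylam Salehi showed that if the expected training risk is at most $D(R_g)+\delta_m$, where $D$ is the distortion–rate function, then $\mathbb E[R(W)]\le D(R_g)+\delta_m+\sqrt{2I(S;W)/m}$. We show that a binding rate constraint removes the square root. For a fixed bank of $n$ experts, the same hypothesis gives
$$\mathbb E[R(W)]\le D(R_g)+2\delta_m+\Big(\frac1\lambda+\frac23\Big)\frac{I(S;W)}m+O\Big(\sqrt{\frac nm}\Big),$$
where $-\lambda$ is the left derivative of $D$ at $R_g$. The bound extends to learned experts, and the constant $1$ multiplying $1/\lambda$ is optimal. We prove a minimax lower bound that matches up to constants. For non-atomic inputs, we also determine the asymptotically best bound for each individual problem by a single-letter formula.

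## I. Introduction

An MoE model [1] answers each input with one of several experts, chosen by a gate. Azran and Meir [2] bounded the risk of such models through Rademacher complexities. Akretche *et al.* [3] obtained bounds that are logarithmic in the number of experts when the gate is locally private. Khalesi and Deylam Salehi [4] treated the gate as a rate-limited channel. Their main result [4, Theorem 2] states that $\mathbb E[R_S(W)]\le D(R_g)+\delta_m$ implies
$$\mathbb E[R(W)]\le D(R_g)+\delta_m+\sqrt{\frac2m I(S;W)}.\tag{1}$$
The follow-up work [5] uses the same inequality.

The last term of (1) is the general bound of Xu and Raginsky [6], which does not use the rate constraint. Yet a gate that fits noise varies with its input in ways that do not lower its risk, and this variation consumes rate. A gate near the distortion–rate curve has little rate to spare, so it should overfit much less than (1) allows.

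**Novelty and Contribution:** We quantify this effect and show that the resulting bound is sharp.

- Theorems 1 and 2 replace the square root in (1) by a term linear in $I(S;W)/m$. A square root remains only for training the experts and for choosing how often each is used. For a fixed bank with a unique optimal gate, none remains.
- Theorem 3 shows that, for fixed banks, no learning algorithm can beat the new bound in the worst case, up to constant factors in the bound and in the slope.
- Theorem 4 identifies the asymptotically best right-hand side of (1) for every fixed bank with non-atomic input and a binding constraint.

Bounds linear in mutual information are known under Bernstein or central conditions [7], [8]. We use their self-bounding argument but assume no such condition. Fast rates are also known for policies regularized toward a fixed reference distribution [9], [10], and [11] proves two-regime rates similar to those in Theorem 3. We borrow from this line the use of the curvature of relative entropy. Under a mutual-information constraint, however, the reference is the learned gate's own output law, and the objective can have flat directions. Our proof separates these directions and controls them uniformly. Masiha *et al.* [12] gave a single-letter upper bound on the generalization gap, which is not tight in general. Theorem 4 starts from the same reduction to one sample, adds the rate and training-risk constraints, and proves achievability.

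**Organization:** Section II fixes the model, and Section III bounds the generalization gap. Section IV gives the main theorem and the two optimality results. Section V works out an example and Section VI concludes. The theorems are proved in the appendices.

## II. The Gate as a Rate-Limited Channel

**System Model:** All spaces are standard Borel, all maps are measurable, and logarithms are natural. Let $Z=(X,Y)\sim\mathcal D$. For a bank $v$ of $n\ge2$ experts, the vector $\ell^v(z)\in[0,1]^n$ lists their losses on $z$. Put $\rho^v(x)=\mathbb E[\ell^v(Z)\mid X=x]$.

A gate is a map $g$ from inputs to the probability simplex $\Delta_n$, and it routes $X$ to the expert $T\sim g(X)$. Its risk, *load* and rate are
$$R(g,v)=\mathbb E\langle g(X),\ell^v(Z)\rangle,\qquad \pi_g=\mathbb E[g(X)],\qquad \mathcal I(g)=I(X;T)=\mathbb E\,\mathrm{KL}(g(X)\|\pi_g).$$
We drop $v$ when the bank is fixed.

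**Learning Setup and Risk:** A possibly randomized learner maps $S=(Z_1,\dots,Z_m)\sim\mathcal D^m$ to parameters $W=(W_{\rm gate},W_{\rm exp})$. Write $g_W$ for its gate, $\pi_W$ for the load of that gate, and $V=W_{\rm exp}$ for its bank. An unindexed $Z$ is always independent of $(S,W)$. Set
$$R(W)=R(g_W,V),\qquad R_S(W)=\frac1m\sum_{j=1}^m\langle g_W(X_j),\ell^V(Z_j)\rangle,\qquad \iota=\frac{I(S;W)}m .$$

**Distortion–Rate Function and Slope:** The function $D_v(r)=\inf\{R(g,v):\mathcal I(g)\le r\}$ is non-increasing. It is convex, because $R$ is linear and $\mathcal I$ is convex in $g$. Fix $R_g>0$. The *slope* $\lambda_v\in[0,\infty)$ is minus the left derivative of $D_v$ at $R_g$, so that
$$D_v(r)\ge D_v(R_g)-\lambda_v(r-R_g)\qquad\text{for all } r\ge0.\tag{2}$$
Put $D(R_g)=\mathbb E[D_V(R_g)]$. The hypotheses of the main theorem are
$$\mathbb E[\mathcal I(g_W)\mid V]\le R_g\ \text{ a.s.},\qquad \mathbb E[R_S(W)]\le D(R_g)+\delta_m,\tag{3}$$
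with $\delta_m\ge0$. As in [4, Remark 2], the rate is that of the deployed gate. In [4], $R_g$ is defined as this rate, so the first condition holds there with equality. The second condition is the hypothesis of (1).

## III. A Rate-Localized Information-Theoretic Bound

For $\lambda>0$, define
$$N_\lambda=\min\{n,\ e^{1/\lambda}\ln n\},\qquad \eta_m=\min\Big\{\sqrt{\frac\iota2},\ \ C_0\sqrt{\frac{N_\lambda}m}+\sqrt{\frac{I(S;V)}{2m}}\Big\},$$
where $C_0$ is the absolute constant of Lemma 3. For a fixed bank, $I(S;V)=0$.

**Theorem 1 (Rate-localized generalization bound).** *Let $\lambda>0$, and assign to each bank $v$ a multiplier $\tau_v\in[\lambda,\infty)$. Put*
$$L_v(g)=R(g,v)+\tau_v\mathcal I(g),\qquad L_v^*=\inf_gL_v(g),\qquad \Lambda=\mathbb E[L_V(g_W)-L_V^*].$$
*Every learner with $\iota<\infty$ satisfies*
$$\big|\mathbb E[R(W)]-\mathbb E[R_S(W)]\big|\le\sqrt{\frac{\Lambda\iota}\lambda}+\frac\iota3+\eta_m.\tag{4}$$

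Appendix A contains the proof.

**Remark 1 (Communication interpretation).** The proof compares the learned gate with the Gibbs gate built from its own load. The average divergence between the two is at most $\Lambda/\lambda$, which can be read as wasted rate. This quantity multiplies $\iota$ in the first term of (4). For a given bank, the Gibbs gates have only $n-1$ free parameters, however large the gating network is. They account for $\eta_m$.

## IV. Rate-Distortion-Generalization Trade-offs

### A. The Fast-Rate Bound

**Theorem 2 (Fast rate-distortion-generalization bound).** *Assume (3), and let $\lambda_V\ge\lambda>0$ a.s.*

*(a) The expected population risk satisfies*
$$\mathbb E[R(W)]\le D(R_g)+\delta_m+\min\Big\{\sqrt{\frac\iota2},\ \ \delta_m+\Big(\frac1\lambda+\frac23\Big)\iota+2\eta_m\Big\}.\tag{5}$$

*(b) Suppose that the bank is fixed, that $\lambda$ is its slope, and that $R(g)+\lambda\mathcal I(g)$ has a unique minimizer up to null sets. Then*
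$$\mathbb E[R(W)]\le D(R_g)+2\delta_m+C\,\frac{I(S;W)}m,$$
*where $C<\infty$ depends only on $\mathcal D$, the bank and $R_g$. Uniqueness holds whenever the functions $e^{-\rho_t/\lambda}$, $t\in[n]$, are affinely independent in $L^2(P_X)$. It always holds when $n=2$.*

Appendix B contains the proof and an explicit value of $C$.

**Remark 2 (Comparison with (1)).** The bound (5) is never larger than (1). For $\delta_m=0$, its excess over $D(R_g)$ is of smaller order whenever
$$N_\lambda+I(S;V)\ll I(S;W)\ll\lambda^2m.$$
A positive slope requires no margin or low-noise assumption. Unrestricted routing has risk $D_v(\ln n)$, and (2) gives
$$\lambda_v\ge\frac{D_v(R_g)-D_v(\ln n)}{\ln n}.$$
So the slope is positive whenever the rate limit costs any accuracy.

**Remark 3 (Rate-regularized training).** A learner that trains with a multiplier $\lambda$ needs no condition on the slope. Take $\tau_v\equiv\lambda$ and suppose that $\mathbb E[R_S(W)+\lambda\mathcal I(g_W)]\le\mathbb E[L_V^*]+\delta_m$. Then (4) gives $\Lambda\le\delta_m+\sqrt{\Lambda\iota/\lambda}+\iota/3+\eta_m$. Since $L_v^*\le D_v(r)+\lambda r$ for every $r$, it follows that
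$$\mathbb E\big[R(W)-D_V(\mathcal I(g_W))\big]\le\Lambda\le2\delta_m+\Big(\frac1\lambda+\frac23\Big)\iota+2\eta_m .$$
Here $D_V$ is evaluated at the achieved rate, which may be random.

### B. A Minimax Lower Bound

For a fixed bank with $\delta_m=0$, $\lambda\le1$ and $I(S;W)\le J$, Theorem 2 bounds $\mathbb E[R(W)]-D(R_g)$ by an absolute constant times
$$\mathsf B(\lambda)=\min\Big\{1,\ \sqrt{\frac Jm},\ \frac J{\lambda m}+\sqrt{\frac{N_\lambda}m}\Big\}.$$

**Theorem 3 (Minimax optimality).** *Let $n\ge4$, $m\ge2$, $J\ge2$ and $0<\lambda\le1/4$. There exist a fixed bank of $n$ experts, a rate $R_g>0$ and a finite family of distributions with the following properties. The distributions share their input law and their function $D$, whose slope at $R_g$ is at least $\lambda$. Moreover:*

*(a) One learner satisfies (3) with $\delta_m=0$ and $I(S;W)\le J$ under every member of the family.*

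*(b) Every learner with $\mathbb E[\mathcal I(g_W)]\le R_g$ under all members has, under some member,*
$$\mathbb E[R(W)]\ge D(R_g)+2^{-10}\,\mathsf B(4\lambda).$$

Appendix C contains the proof. Part (b) places no restriction on $I(S;W)$. When $\lambda\le1/(4\ln n)$, we have $N_{4\lambda}=N_\lambda=n$, so the upper and lower bounds agree up to an absolute constant.

### C. The Exact Trade-off

Fix $\mathcal D$ and the bank, and now treat $\iota$ as a budget. Let $\Omega_m(\iota,r,d)$ be the supremum of $\mathbb E[R(W)]$ over all learners, with arbitrary measurable gates, such that
$$I(S;W)\le m\iota,\qquad\mathbb E[\mathcal I(g_W)]\le r,\qquad\mathbb E[R_S(W)]\le d.$$
By definition, $\Omega_m(\iota,R_g,D(R_g)+\delta_m)$ is the best bound that follows from (3) and the budget.

A *test pair* consists of a finite-valued variable $U$, independent of $Z$, and two kernels $Q(\cdot|x,u)$ and $P(\cdot|z,u)$ that generate a vector $G\in\Delta_n$. They describe the gate's output at a fresh point and at a training point, respectively. With $T\sim G$, let $\Psi(\iota,r,d)$ be the supremum of $\mathbb E_Q\langle G,\ell(Z)\rangle$ over test pairs such that
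$$\mathbb E\,\mathrm{KL}\big(P(\cdot|Z,U)\,\|\,Q(\cdot|X,U)\big)\le\iota,\qquad I_Q(G;T|U)\le r,\qquad\mathbb E_P\langle G,\ell(Z)\rangle\le d.$$

**Theorem 4 (Single-letter characterization).** *Let $P_X$ be non-atomic, and let the slope at $R_g$ be $\lambda>0$.*

*(a) For all $m\ge1$, $\iota>0$ and $d\ge D(R_g)$,*
$$\Psi(\iota,R_g,d)\le\Omega_m(\iota,R_g,d)\le\Psi\Big(\iota,\ R_g+\frac nm,\ d+\sqrt{\frac{n\ln(m+1)}{2m}}\Big),$$
*and $\Omega_m(\iota,R_g,d)\to\Psi(\iota,R_g,d)$ as $m\to\infty$.*

*(b) A gate $g^*$ attaining $D(R_g)$ exists. Define*
$$\chi=\sup_\phi\frac{\mathbb E\big[\langle\phi(X),\ell(Z)\rangle^2\big]}{\mathbb E\sum_t\phi_t(X)^2/g_t^*(X)},$$
*where $\phi$ ranges over bounded maps into $\mathbb R^n$, not a.s. zero, whose coordinates sum to zero and vanish off the support of $\pi_{g^*}$. The sum in the denominator is over that support. Then the limit*
$$\kappa=\lim_{\iota\downarrow0}\frac{\Psi(\iota,R_g,D(R_g))-D(R_g)}\iota$$
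*exists, and*
$$0<\frac{4\chi}\lambda\le\kappa\le\frac1\lambda+\frac23 .$$

Appendix D contains the proof. Thus the linear order in $\iota$ is exact for each such problem, and not only in the worst case over problems.

## V. A One-Bit Gating Example

Let $X$ be uniform on $[-1,1]$. Let $Y=\operatorname{sign}X$ when $|X|>1/2$, and let $Y$ be an independent fair sign otherwise. Take the two constant experts $\pm1$ and the $0$–$1$ loss.

By Lemma 1, convexity and symmetry, the optimal gate at multiplier $\lambda$ is uniform on the noisy half. On the clean half it errs with probability $p=1/(1+e^{1/\lambda})$. With $H_b$ the binary entropy,
$$R_g=\tfrac12(\ln2-H_b(p)),\qquad D(R_g)=\tfrac14+\tfrac p2,$$
and the slope equals $\lambda$. Taking $\phi=(1,-1)$ on the noisy half and $\phi=0$ elsewhere gives $\chi\ge1/4$. Hence
$$\frac1\lambda\le\kappa\le\frac1\lambda+\frac23 .$$
Since $\lambda$ can be arbitrarily small, the term $1/\lambda$ in (5) cannot be replaced by $c/\lambda$ for any $c<1$.

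The table evaluates the bounds on $\mathbb E[R(W)]-D(R_g)$ for $p=0.1$ and $\delta_m=0$, as $m\to\infty$ with $\iota$ fixed.

| $\iota$ | Bound (1) | $\sqrt{\iota/2}$ | Bound (5) |
|---|---|---|---|
| $10^{-2}$ | 0.141 | 0.0707 | 0.0286 |
| $10^{-3}$ | 0.0447 | 0.0224 | 0.00286 |
| $10^{-4}$ | 0.0141 | 0.00707 | 0.000286 |

The gain depends on the rate condition in (3). To see this, consider the following test pair. On the clean half, $G$ errs with probability $p+\beta/2$. On the noisy half, $G$ is a vertex of $\Delta_2$, uniform under $Q$ and agreeing with $Y$ with probability $(1+\beta)/2$ under $P$.

This pair has training risk $D(R_g)$, divergence $\iota=\beta^2/4+O(\beta^4)$ and excess risk $\beta/4\sim\sqrt\iota/2$. For small $\beta$ its rate exceeds $R_g$. Step 2 of Appendix D realizes the pair by learners to arbitrary accuracy. Therefore no bound based only on $\iota$ and the training risk can give (5).

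## VI. Conclusion

A binding rate constraint limits overfitting as well as expressivity. The information that a gate takes from the sample costs $I(S;W)/(\lambda m)$ in risk, where $\lambda$ is the slope of the distortion–rate curve, and both this order and its leading constant are optimal.

The optimality results concern fixed banks. For learned banks, (5) retains a square-root term in $I(S;W_{\rm exp})$, and we have not determined the exact trade-off. The factor $4$ in the slope in Theorem 3 also remains to be removed.

## Appendix A: Proof of Theorem 1

Write $\mathbb Gf=\mathbb Ef(Z)-\frac1m\sum_jf(Z_j)$, where the expectation is over $Z$ only. We use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.

It has the following standard consequence [6]. Suppose that, for every $a$, the variable $\varphi(a,S)$ is centered and changes by at most $1/m$ when one sample is replaced. McDiarmid's bound $\ln\mathbb Ee^{\beta\varphi(a,S)}\le\beta^2/(8m)$ then gives, for any random variable $A$,
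$$|\mathbb E\varphi(A,S)|\le\sqrt{I(S;A)/(2m)}.\tag{6}$$

Fix a bank and a multiplier $\tau>0$. For $\pi\in\Delta_n$, define
$$a_t(x)=e^{-\rho_t(x)/\tau},\qquad\gamma_t^\pi(x)=\frac{\pi_ta_t(x)}{\langle\pi,a(x)\rangle},$$
$$F(\pi)=-\tau\,\mathbb E\ln\langle\pi,a(X)\rangle,\qquad f_\pi(z)=\langle\gamma^\pi(x),\ell(z)\rangle .$$
We call $\gamma^\pi$ the Gibbs gate built from $\pi$. Since $a_t\in[e^{-1/\tau},1]$, the function $F$ is continuous and convex. The first lemma is the classical identity behind the Blahut–Arimoto algorithm [13].

**Lemma 1.** *We have $L^*=\min_\pi F(\pi)$. If $\pi$ minimizes $F$, then $\gamma^\pi$ minimizes $L$ and has load $\pi$. Every gate satisfies*
$$L(g)-L^*=\big[F(\pi_g)-L^*\big]+\tau\,\mathbb E\,\mathrm{KL}\big(g(X)\|\gamma^{\pi_g}(X)\big).\tag{7}$$

*Proof.* For $p\ll\pi$, substitution gives
$$\langle p,\rho(x)\rangle+\tau\mathrm{KL}(p\|\pi)=-\tau\ln\langle\pi,a(x)\rangle+\tau\mathrm{KL}(p\|\gamma^\pi(x)).\tag{8}$$
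Averaging with $p=g(X)$ yields
$$L(g)+\tau\mathrm{KL}(\pi_g\|\pi)=F(\pi)+\tau\,\mathbb E\,\mathrm{KL}(g(X)\|\gamma^\pi(X)).$$
The choice $\pi=\pi_g$ gives (7) and $L^*\ge\min F$. The choice $g=\gamma^\pi$ gives $L(\gamma^\pi)+\tau\mathrm{KL}(\pi_{\gamma^\pi}\|\pi)=F(\pi)$, which proves the remaining claims. ∎

The second lemma is a Bernstein form of the individual-sample bound of [14].

**Lemma 2.** *If $|u(w,z)|\le1$ and $s=\mathbb E[u(W,Z)^2]$, then $|\mathbb E\,\mathbb Gu(W,\cdot)|\le\sqrt{2s\iota}+\iota/3$.*

*Proof.* For $0<\beta<3$, we have $e^{\beta u}\le1+\beta u+\frac{\beta^2u^2}{2(1-\beta/3)}$. Donsker–Varadhan and $\ln(1+y)\le y$ give
$$\beta\,\mathbb Eu(W,Z_j)\le I(W;Z_j)+\beta\,\mathbb Eu(W,Z)+\frac{\beta^2s}{2(1-\beta/3)}.$$
The samples are independent, so $\sum_jI(W;Z_j)\le I(S;W)$. Average over $j$ and put $\theta=\beta/(1-\beta/3)$ to obtain
$$-\mathbb E\,\mathbb Gu(W,\cdot)\le\frac\iota3+\frac\iota\theta+\frac{\theta s}2.$$
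Optimize over $\theta>0$, and repeat with $-u$. ∎

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every fixed bank, every $\tau\ge\lambda$ and either sign,*
$$\mathbb E\sup_\pi(\pm\mathbb Gf_\pi)\le C_0\sqrt{N_\lambda/m}.$$

*Proof.* For $y\in[0,1]$,
$$\{z:f_\pi(z)>y\}=\Big\{z:\sum_t\pi_ta_t(x)(\ell_t(z)-y)>0\Big\}.$$
For fixed $y$, these sets are preimages of homogeneous halfspaces of $\mathbb R^n$, so they have VC dimension at most $n$. A class of sets of VC dimension at most $n$ satisfies $\mathbb E\sup_A|\mathbb G\mathbf 1_A|\le C_1\sqrt{n/m}$, with $C_1$ absolute [15, Theorem 8.3.23]. Integrating over $y$ gives the bound $C_1\sqrt{n/m}$.

For the other bound, we represent the Gibbs gate by rejection sampling. Let $K=\lceil e^{1/\lambda}\rceil$, so that $a_t\in[1/K,1]$. For a sequence $t_1,t_2,\dots$ in $[n]$, put
$$b_i(z)=\ell_{t_i}(z)\,a_{t_i}(x)\prod_{l<i}(1-a_{t_l}(x)).$$
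If the $t_i$ are i.i.d. with law $\pi$, summing a geometric series shows that $f_\pi$ is the mean of $\sum_ib_i$ over the sequence.

By telescoping, the $k$th block $\sum_{(k-1)K<i\le kK}b_i$ lies between $0$ and $(1-1/K)^{(k-1)K}\le e^{1-k}$. As the sequence varies, this block ranges over at most $n^{kK}$ functions, and this set of functions does not depend on $\pi$. Hoeffding's maximal inequality, applied to each block, gives
$$\mathbb E\sup_\pi(\pm\mathbb Gf_\pi)\le\sum_{k\ge1}e^{1-k}\sqrt{\frac{kK\ln n}{2m}}\le3\sqrt{\frac{e^{1/\lambda}\ln n}m}.$$
Take $C_0=\max\{C_1,3\}$. ∎

*Proof of Theorem 1.* Form $\gamma^{v,\pi}$ and $f_{v,\pi}$ from the bank $v$ and the multiplier $\tau_v$. Split the loss of the learned model as
$$\langle g_W(x),\ell^V(z)\rangle=u(W,z)+f_{V,\pi_W}(z).$$
Losses lie in $[0,1]$, so $|u(W,z)|$ is at most the total variation distance between $g_W(x)$ and $\gamma^{V,\pi_W}(x)$. Both terms on the right of (7) are nonnegative. Pinsker's inequality therefore gives
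$$\mathbb E[u(W,Z)^2]\le\tfrac12\,\mathbb E\,\mathrm{KL}\big(g_W(X)\|\gamma^{V,\pi_W}(X)\big)\le\frac\Lambda{2\lambda}.\tag{9}$$
By Lemma 2, $u$ contributes at most $\sqrt{\Lambda\iota/\lambda}+\iota/3$ to the gap.

By (6) with $A=W$, the second part contributes at most $\sqrt{\iota/2}$. Alternatively, put $\psi(v,S)=\sup_\pi(\pm\mathbb Gf_{v,\pi})$, which has bounded differences $1/m$. Center it for each $v$, apply (6) with $A=V$, and use Lemma 3:
$$\pm\mathbb E\,\mathbb Gf_{V,\pi_W}\le\mathbb E\psi(V,S)\le C_0\sqrt{\frac{N_\lambda}m}+\sqrt{\frac{I(S;V)}{2m}}.$$
So the second part contributes at most $\eta_m$. ∎

## Appendix B: Proof of Theorem 2

We may assume $\iota<\infty$. Let $\mathcal E=\mathbb E[R(W)]-D(R_g)$.

(a) Applying (6) to the whole loss and using (3) gives $\mathcal E\le\delta_m+\sqrt{\iota/2}$.

Now take $\tau_v=\lambda_v$. By (2), $L_v^*=D_v(R_g)+\lambda_vR_g$. The rate condition in (3) then gives
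$$0\le\Lambda=\mathcal E+\mathbb E\big[\lambda_V(\mathcal I(g_W)-R_g)\big]\le\mathcal E.$$
Theorem 1 and the risk condition in (3) yield
$$\mathcal E\le\delta_m+\sqrt{\frac{\mathcal E\iota}\lambda}+\frac\iota3+\eta_m\le\delta_m+\frac{\mathcal E}2+\frac\iota{2\lambda}+\frac\iota3+\eta_m .$$
Rearranging proves (5).

(b) Let $\pi^*$ minimize $F$. Let $\mu\le1$ be the minimum of $\mathbb E[\langle h,a(X)\rangle^2]$ over the compact set of feasible directions
$$\Big\{h:\ \|h\|_1=1,\ \ \sum_th_t=0,\ \ h_t\ge0\text{ whenever }\pi_t^*=0\Big\}.$$
If $\mu=0$, then $F$ is constant along a feasible direction and has a second minimizer. Lemma 1 then gives two optimal gates with different loads, contradicting uniqueness. Hence $\mu>0$.

The second derivative of $F$ in direction $h$ is
$$\lambda\,\mathbb E\frac{\langle h,a(X)\rangle^2}{\langle\pi,a(X)\rangle^2}\ge\lambda\,\mathbb E[\langle h,a(X)\rangle^2].$$
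The derivatives of $F$ at $\pi^*$ in feasible directions are nonnegative. Thus
$$F(\pi)-L^*\ge\frac{\lambda\mu}2\|\pi-\pi^*\|_1^2.$$
Since $\sum_t\pi_t^*a_t(\ell_t-f_{\pi^*})=0$, we also have
$$|f_\pi-f_{\pi^*}|=\frac{\big|\sum_t(\pi_t-\pi_t^*)a_t(\ell_t-f_{\pi^*})\big|}{\langle\pi,a\rangle}\le e^{1/\lambda}\|\pi-\pi^*\|_1 .$$

Put $u'(W,z)=\langle g_W(x),\ell(z)\rangle-f_{\pi^*}(z)\in[-1,1]$. The first inequality in (9), the last two displays and (7) give
$$\mathbb E[u'(W,Z)^2]\le\mathbb E\,\mathrm{KL}(g_W(X)\|\gamma^{\pi_W}(X))+\frac{4e^{2/\lambda}}{\lambda\mu}\mathbb E[F(\pi_W)-L^*]\le\frac{4e^{2/\lambda}}{\lambda\mu}\,\mathcal E.$$
The fixed function $f_{\pi^*}$ has zero expected gap. Applying Lemma 2 to $u'$ and rearranging as in (a) proves the claim with
$$C=\frac23+\frac{8e^{2/\lambda}}{\lambda\mu}.$$

Affine independence makes $F$ strictly convex on $\Delta_n$, and (7) then shows that the optimal gate is unique. For $n=2$, affine dependence means $\rho_1=\rho_2$ a.s. In that case $D$ is constant, contradicting $\lambda>0$. ∎

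## Appendix C: Proof of Theorem 3

We use two families indexed by sign vectors $\sigma$, as in Assouad's method [16]. Put $M=\min\{J,m\}\ge2$. Each family has at most $M$ signs. Its functions $\rho^\sigma$ differ only by a measure-preserving relabeling of inputs or by a relabeling of experts, so $D$ does not depend on $\sigma$.

**Step 1: Common reduction.** Each family comes with a multiplier $\tau\ge\lambda$ and a non-constant minimizer of $L$. Let $R_g>0$ be the rate of that minimizer. Then $L^*=D(R_g)+\tau R_g$. So $-\tau$ is a subgradient of $D$ at $R_g$, and the slope is at least $\tau$.

For (a), choose one optimal gate at rate $R_g$ for each $\sigma$, and minimize the empirical risk among these gates. Then $I(S;W)\le M\ln2\le J$. Comparison with the gate of the true $\sigma$ gives $\mathbb E[R_S(W)]\le D(R_g)$.

For (b), draw $\sigma$ uniformly, and put $\bar\sigma=\mathbb E[\sigma|S]$ and $\bar\rho=\mathbb E[\rho^\sigma|S]$. Write $L^*(\rho)$ for the optimal Lagrangian under conditional losses $\rho$. Given $S$, the output $W$ is independent of $\sigma$. Risk is linear in $\rho$, and rate does not depend on $\sigma$. Hence $\mathbb E[R(W)+\tau\mathcal I(g_W)]\ge\mathbb EL^*(\bar\rho)$, and so
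$$\mathbb E[R(W)]-D(R_g)\ge\mathbb E\big[L^*(\bar\rho)-L^*(\rho^\sigma)\big].\tag{10}$$

In both families, a given sign affects an observation only on an event of fixed probability $p$. On that event it sets the mean of a $\pm1$ label to $\pm\epsilon$, where $\epsilon\le1/2$ and $mp\epsilon^2=1/8$. Flipping the sign changes the law of $S$ by relative entropy
$$mp\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le4mp\epsilon^2=\frac12.$$
For each sign $\sigma_i$, the quantity $\mathbb E|\bar\sigma_i|$ is the total variation distance between the laws of $S$ given $\sigma_i=1$ and given $\sigma_i=-1$. Convexity and Pinsker's inequality give
$$\mathbb E|\bar\sigma_i|\le1/2.\tag{11}$$

**Step 2: The information term.** Let $k=\lfloor M\rfloor$, $\epsilon=\frac12\sqrt{k/m}$ and $\tau=\max\{\lambda,2\epsilon\}\le1$. The input is $X=(i,s)$. The index $i$ equals $0$ with probability $1/2$ and is otherwise uniform on $[k]$, and $s$ is an independent fair sign. The label $Y\in\{\pm1\}$ has conditional mean $s\theta_i$, where $\theta_0=\tau/2$ and $\theta_i=\epsilon\sigma_i$ for $i\ge1$.

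Use the $0$–$1$ loss and the constant experts $\pm1$, duplicated to make $n$ experts. Their conditional losses are $(1\mp s\theta_i)/2$.

For any values of the $\theta_i$, the function $F$ depends only on the total load of the $+1$ experts. It is convex in that load and symmetric about $1/2$. Therefore
$$L^*=\frac12-\frac12\varphi(\theta_0)-\frac1{2k}\sum_{i=1}^k\varphi(\theta_i),\qquad\varphi(\theta)=\tau\ln\cosh\frac\theta{2\tau}.$$
The minimizing Gibbs gate is non-constant because $\theta_0\neq0$.

On $|\theta|\le\tau/2$ we have $\varphi''\ge1/(8\tau)$. By (11), $\mathbb E\operatorname{Var}(\sigma_i|S)=1-\mathbb E\bar\sigma_i^2\ge1/2$. So the right side of (10) is
$$\frac1{2k}\sum_{i=1}^k\mathbb E\big[\varphi(\epsilon\sigma_i)-\varphi(\epsilon\bar\sigma_i)\big]\ge\frac{\epsilon^2}{64\tau}\ge\frac1{512}\min\Big\{1,\sqrt{\frac Jm},\frac J{\lambda m}\Big\},\tag{12}$$
where the last step uses $k\ge M/2$.

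**Step 3: The load term.** Take integers $k\ge2$ and $q\ge1$ such that
$$k2^q\le n,\qquad2k\le e^{1/(2\lambda)},\qquad kq\le M.\tag{13}$$
Set $\tau=\lambda$ and $\epsilon=\sqrt{kq/(8m)}$. Let $X$ be uniform on $[k]$. Given $X=i$, the label is $(l,y)$, where $l$ is uniform on $[q]$ and $y\in\{\pm1\}$ has mean $\epsilon\sigma_{il}$.

For $i\in[k]$ and $\omega\in\{\pm1\}^q$, expert $(i,\omega)$ predicts $\omega$ when $X=i$, with loss $\mathbf 1\{\omega_l\ne y\}$. On other inputs it abstains, with loss $1$. Any remaining experts always abstain.

Put $\xi_i=\frac1q\sum_l|\bar\sigma_{il}|$. Under $\bar\rho$, the best expert in group $i$ has loss $(1-\epsilon\xi_i)/2$ on input $i$. Moving all load to these $k$ experts, within groups where possible, does not increase $F$. With $b_i=e^{(1+\epsilon\xi_i)/(2\lambda)}-1$, Lemma 1 gives
$$L^*(\bar\rho)=1-\lambda\max_{\pi\in\Delta_k}\frac1k\sum_i\ln(1+\pi_ib_i)\ge1-\lambda\,\Xi(\xi),$$
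where
$$\Xi(\xi)=\frac1k\sum_i\ln b_i+\ln\Big(\frac1k+\frac1k\sum_i\frac1{b_i}\Big).$$
The inequality is Jensen's, applied to $\ln(\pi_i+1/b_i)$.

For the true $\rho^\sigma$, all $\xi_i$ equal $1$, and the uniform $\pi$ gives equality. Thus $L^*(\rho^\sigma)=1-\lambda\Xi(\mathbf 1)$. The minimizing Gibbs gate is non-constant because $k\ge2$.

By (13), $1+b_i\ge2k$ throughout $\xi\in[0,1]^k$. Hence
$$\frac{\partial\Xi}{\partial\ln b_i}=\frac1k-\frac{1/b_i}{1+\sum_j1/b_j}\ge\frac1k-\frac1{1+b_i}\ge\frac1{2k},\qquad\frac{\partial\ln b_i}{\partial\xi_i}\ge\frac\epsilon{2\lambda}.$$
By (11), the right side of (10) is at least $\frac\epsilon{4k}\sum_i\mathbb E[1-\xi_i]\ge\epsilon/8$.

It remains to choose $k$ and $q$. Start from
$$k_0=\big\lfloor\tfrac12\min\{n,e^{1/(2\lambda)}\}\big\rfloor\ge2,\qquad q_0=\lfloor\log_2(n/k_0)\rfloor\ge1.$$
If $n\le e^{1/(2\lambda)}$, then $n\le3k_0$. Otherwise $e^{1/(4\lambda)}\le\sqrt{3k_0}$, and $\ln n\le\ln k_0+(q_0+1)\ln2\le3\sqrt{k_0}\,q_0$. In both cases $N_{4\lambda}\le6k_0q_0$.

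If $k_0q_0>M$, decrease $k$ or $q$ one unit at a time, keeping $k\ge2$ and $q\ge1$, until $kq\le M$. Each step at most halves the product. We obtain (13) with $kq\ge\min\{M,N_{4\lambda}\}/6$, and so
$$\frac\epsilon8\ge\frac1{56}\min\Big\{1,\sqrt{\frac Jm},\sqrt{\frac{N_{4\lambda}}m}\Big\}.\tag{14}$$

The minima in (12) and (14) sum to at least $\mathsf B(4\lambda)$. So one of the two families has average excess risk at least $2^{-10}\mathsf B(4\lambda)$ for every admissible learner. This proves (b). ∎

## Appendix D: Proof of Theorem 4

**Step 1: From a learner to a test pair.** Take a learner admissible for $\Omega_m(\iota,R_g,d)$. Let $\tilde Z=(\tilde X,\tilde Y)$ be a uniformly chosen training point, and let $U=(\lceil m\pi_{W,t}\rceil)_{t\in[n]}$. Convexity of relative entropy and independence of the samples give
$$I(W;\tilde Z)\le\iota,\qquad I(U;\tilde Z)\le\frac{H(U)}m\le\frac{n\ln(m+1)}m .$$

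Let $Q(\cdot|x,u)$ be the law of $g_W(x)$ given $U=u$. Then $\mathbb E_Q\langle G,\ell(Z)\rangle=\mathbb E[R(W)]$. The vector $\tilde\pi=U/\|U\|_1$ is a function of $U$ and satisfies $\pi_W\le(1+n/m)\tilde\pi$ coordinatewise. Hence
$$I_Q(G;T|U)\le\mathbb E\,\mathrm{KL}(g_W(X)\|\tilde\pi)=\mathbb E[\mathcal I(g_W)]+\mathbb E\,\mathrm{KL}(\pi_W\|\tilde\pi)\le R_g+\frac nm .$$

Let $P_0(\cdot|z,u)$ be the law of $g_W(\tilde X)$ given $(\tilde Z,U)=(z,u)$. Let $\zeta$ be the density of $(\tilde Z,U)$ with respect to $\mathcal D\otimes P_U$. With expectations under this product law, data processing and the chain rule give $\mathbb E[\zeta\,\mathrm{KL}(P_0\|Q)]\le\iota$. Define
$$P=\min\{\zeta,1\}\,P_0+(1-\zeta)_+\,Q.$$
Convexity gives $\mathbb E\,\mathrm{KL}(P\|Q)\le\iota$. Pinsker's inequality gives
$$\mathbb E_P\langle G,\ell(Z)\rangle\le\mathbb E[R_S(W)]+\mathbb E(1-\zeta)_+\le d+\sqrt{I(U;\tilde Z)/2}.$$
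This proves the upper bound in (a).

**Step 2: From a test pair to a learner.** Fix $m$ and a test pair with divergence at most $\iota$. By the randomization lemma [17, Lemma 3.22], there is a measurable map $\Gamma$ such that $\Gamma(x,u,\omega)\sim Q(\cdot|x,u)$ when $\omega$ is uniform on $[0,1]$. Put
$$p_{z,u}(\omega)=\frac{dP(\cdot|z,u)}{dQ(\cdot|x,u)}\big(\Gamma(x,u,\omega)\big).$$
For almost every $(z,u)$, this is a probability density on $[0,1]$. Under it, $\Gamma(x,u,\omega)$ has law $P(\cdot|z,u)$. Its divergence from the uniform law equals $\mathrm{KL}(P(\cdot|z,u)\|Q(\cdot|x,u))$.

Since $P_X$ is non-atomic, the input space can be split into $K$ cells of probability $1/K$. The learner draws $U$ independently of $S$, and then draws one seed per cell, independently given $(S,U)$. If cell $c$ contains exactly one training point $Z_j$, its seed $\omega_c$ has density $p_{Z_j,U}$. Otherwise $\omega_c$ is uniform. The output is $W=(U,\omega_1,\dots,\omega_K)$, with $g_W(x)=\Gamma(x,U,\omega_c)$ on cell $c$. Then
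$$I(S;W)\le\mathbb E\,\mathrm{KL}\big(P_{W|S}\,\|\,P_U\otimes\mathrm{Unif}^{\otimes K}\big)\le m\iota .$$

Any given point shares its cell with another training point with probability at most $m/K$. So the law of $(Z_j,U,g_W(X_j))$ is within $m/K$ in total variation of the law of $(Z,U,G)$ under $P$. The same holds for $(Z,U,g_W(X))$ and $Q$. As $K\to\infty$, the expected training and population risks therefore converge to $\mathbb E_P\langle G,\ell(Z)\rangle$ and $\mathbb E_Q\langle G,\ell(Z)\rangle$.

Entropy is concave, bounded and continuous on $\Delta_n$, so
$$\mathbb E[\mathcal I(g_W)]\le\mathbb EH\big(\mathbb E[g_W(X)|U]\big)-\mathbb EH(g_W(X))\longrightarrow I_Q(G;T|U).$$
It follows that, for every $\epsilon>0$,
$$\Omega_m(\iota,R_g,d)\ge\Psi(\iota,R_g-\epsilon,d-\epsilon).\tag{15}$$

**Step 3: An optimal gate.** Take $\tau=\lambda$, so that $L^*=D(R_g)+\lambda R_g$. Choose gates $g_k$ of rate at most $R_g$ with $R(g_k)\to D(R_g)$. Then $L(g_k)\to L^*$. Pass to a subsequence along which $\pi_{g_k}\to\pi^*$.

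Both terms on the right of (7) tend to zero. By continuity and Pinsker's inequality, $\pi^*$ minimizes $F$, and $\gamma^{\pi^*}$ has risk $D(R_g)$. By Lemma 1 it minimizes $L$, so its rate is $R_g$.

Conversely, (7) shows that any gate $g^*$ attaining $D(R_g)$ equals $\gamma^{\pi^*}$ a.s., where $\pi^*=\pi_{g^*}$ minimizes $F$. Fix such a gate. The constant gate $\pi^*$ has rate zero, so
$$b_0:=R(\pi^*)-D(R_g)\ge\lambda R_g>0 .$$
The map $\phi=\pi^*-g^*$ is admissible and has $\mathbb E\langle\phi(X),\ell(Z)\rangle=b_0$. Thus $\chi>0$.

**Step 4: A perturbation.** Take an admissible $\phi$ whose numerator $A$ in the definition of $\chi$ is positive, and let $B$ be its denominator. Fix $\alpha>0$. For small $\epsilon>0$, put
$$E=\frac{(1+\alpha)\lambda B\epsilon^2}2,\qquad\beta=\frac{(1+\alpha)E}{\epsilon A},$$
$$G=g^*(x)+\frac E{b_0}\big(\pi^*-g^*(x)\big)+\epsilon\xi\phi(x).$$
Here $U$ is constant and $\xi$ is a random sign. Under $Q$ the sign is fair, and under $P$ it has mean $-\beta\langle\phi(x),\ell(z)\rangle$. This is a valid test pair for small $\epsilon$, because $g_t^*\ge\pi_t^*e^{-1/\lambda}$ and $\beta=O(\epsilon)$.

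Direct computation gives $\mathbb E_QG=\pi^*$ and
$$\mathbb E_Q\langle G,\ell(Z)\rangle=D(R_g)+E,\qquad\mathbb E_P\langle G,\ell(Z)\rangle=D(R_g)-\alpha E .$$
Averaging (8) with $p=G$ and $\pi=\pi^*$, and expanding the divergence to second order, gives
$$I_Q(G;T)=R_g-\frac E\lambda+\mathbb E_Q\mathrm{KL}(G\|g^*(X))=R_g-\frac{\alpha B\epsilon^2}2+O(\epsilon^3).$$
By data processing, the divergence of the pair is at most that of the signs, which is
$$\iota_\epsilon=\frac{\beta^2A}2+O(\beta^4)=(1+\alpha)^3\frac{\lambda B}{4A}\,E+O(\epsilon^4).\tag{16}$$

**Step 5: Conclusion.** Two test pairs can be mixed by enlarging $U$, and all four quantities in the definition of $\Psi$ mix linearly. So $\Psi$ is concave on its feasible domain, which is convex and upward closed.

Step 4 provides pairs with arbitrarily small divergence, rate strictly below $R_g$ and training risk strictly below $D(R_g)$. Hence every $(\iota,R_g,d)$ with $\iota>0$ and $d\ge D(R_g)$ is an interior point of the domain, and $\Psi$ is continuous there. Letting $\epsilon\downarrow0$ in (15), and $m\to\infty$ in the upper bound, completes (a).

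For (b), let $\Phi(\iota)=\Psi(\iota,R_g,D(R_g))-D(R_g)$. This function is concave on $[0,\infty)$. The pair with $G=g^*(X)$ under both kernels shows that $\Phi(0)\ge0$. So $\Phi(\iota)/\iota$ is non-increasing, and the limit $\kappa$ exists.

Part (a) and Theorem 2 give, for every $m$,
$$\Phi(\iota)\le\Big(\frac1\lambda+\frac23\Big)\iota+2C_0\sqrt{\frac nm}.$$
Letting $m\to\infty$ yields $\kappa\le1/\lambda+2/3$.

Finally, Step 4 gives $\Phi(\iota_\epsilon)\ge E$. By (16), $\kappa\ge4A/((1+\alpha)^3\lambda B)$. Letting $\alpha\downarrow0$ and taking the supremum over $\phi$ gives $\kappa\ge4\chi/\lambda$. ∎
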